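# Value Estimation Is Undecidable for Loop-Free Programs with Real Samples and Two Partially Informed Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value of a loop-free probabilistic program over linear real arithmetic can be approximated with an SMT solver if its nondeterministic choices may see all random samples. We study the synthesis problem in which each choice is made by a Borel rule that sees only specified variables. We show that two such choices, each from a fixed finite set, make the problem as hard as the halting problem: for every rational $\varepsilon\in(0,1)$, it is RE-complete to distinguish value $1$ from value at most $\varepsilon$. In other words, one-round games with two *classical* provers capture RE once the questions may be piecewise-linear functions of exact uniform reals.

A constant gap remains when both choices are single bits. With three choices, the possible values are exactly the left-computable reals in $[0,1]$. In contrast, the value is computable if the choices have perfect recall.

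**Keywords:** #SMT · approximate synthesis · probabilistic programming · partial information · two-prover games · undecidability

## 1 Introduction

Quantitative questions about programs are often answered by reduction to satisfiability modulo theories (SMT). A basic result of this kind is due to Chistikov, Dimitrova, and Majumdar [8]. They approximate the value of a loop-free probabilistic program over linear real arithmetic, with an additive error, using polynomially many SMT queries.

In their semantics, nondeterminism is resolved with knowledge of all random samples. They point out that this is unrealistic in security, where a scheduler must not see secrets [7]. They also consider synthesis, with all choices fixed in advance, and leave its approximate version open. In between lies the case met in protocols and controllers, where each choice sees *some* of the data. What has to be synthesized is then a decision rule for each choice, and the value is the best acceptance probability that such rules achieve.

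One might expect approximation to remain possible. There are no loops, the arithmetic is linear, each choice has finitely many options, and rules that read finitely many digits come arbitrarily close to the optimum. We show that it is impossible, whatever the running time and whatever decidable theory is available as an oracle.

Specifically, for every computably enumerable (c.e.) set $L$ and every rational $\varepsilon\in(0,1)$, we construct programs $\mathcal P_n$ with two choices such that the value of $\mathcal P_n$ is $1$ if $n\in L$ and at most $\varepsilon$ otherwise. Each $\mathcal P_n$ makes a constant number of random draws, and its choices have a constant number of options. The samples are exact real numbers, as in [8], and this is essential.

### Techniques

Our programs check a solution of a Diophantine equation. Its size has no computable bound, so it cannot be read digit by digit. Instead, an integer $a$ is represented by the function $y\mapsto ay\bmod 1$, rounded to eight bits. A measurable function that passes a three-query additivity test on the circle is close to a function of this form. The cost of the test does not depend on $a$, and linear equations between integers can be tested in the same way.

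The main difficulty is multiplication. The program is linear, and each answer is too short to specify a further query point. We express $c=ab$ by two *linear* equations between integer-valued functions on the circle, whose coefficients are carry bits. These equations are robust: if $c\ne ab$, then all candidate functions violate them with a probability bounded below by an absolute constant.

The other ingredients are known:

- The additivity test is that of Blum, Luby, and Rubinfeld [6], with the Fourier analysis of Bellare et al. [4].
- Encoding a witness by linear functions comes from probabilistically checkable proofs [1].
- The view of carries as cocycles is classical; see Isaksen [14].
- We pass to two provers as in [10], and enlarge the gap by parallel repetition [20, 13].

### Choices and information

A program with two simultaneous choices is a two-prover game. When the verifier tosses polynomially many coins, classical provers capture NEXP [3], and entangled provers capture RE [16]. We obtain RE without entanglement, by letting the verifier draw a constant number of reals.

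The same program is also a static team decision problem in the sense of Radner [19]. Finite team problems are NP-hard [22]. For continuous observations, Saldi, Yüksel, and Linder [21] prove under mild assumptions that quantized rules are asymptotically optimal. We show that, already for piecewise-linear data and finite action sets, this convergence has no computable rate.

### Related work

Closest to our result are the inapproximability theorems for partially observable Markov decision processes by Madani, Hanks, and Condon [17] and for distributed schedulers by Giro and D'Argenio [12]. Yin [23] recently proved undecidability of decentralized control with binary local decisions. All of these use executions of unbounded length. With finitely many states and a finite horizon, decentralized control is decidable; it is NEXP-complete in the setting of Bernstein et al. [5]. For Boolean choices fixed in advance, approximate synthesis was developed by Fremont, Rabe, and Seshia [11].

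Interactive proofs over the reals with a single prover were studied by Ivanov and de Rougemont [15] and by Baartse and Meer [2]. The protocols for arbitrary Boolean languages in [15] rely on a real constant built into the verifier. Our programs contain only rational constants. We are not aware of an earlier undecidability result with a gap for one-round classical games of this kind.

### Contributions

For loop-free programs over linear real arithmetic, with finite choices resolved by Borel rules:

1. We prove that two choices make every nontrivial approximation of the value undecidable (Theorem 1), and that a constant gap survives for two binary choices (Theorem 2).
2. We determine which real numbers occur as values (Theorem 3).
3. We show that perfect recall restores computability (Theorem 4).
4. We give an explicit program whose value is close to $0$, but becomes $1$ when its samples are drawn from any uniform grid (Section 4).

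## 2 The Value Problem with Views

### Programs and policies

A *program* is a finite acyclic control flow graph over real variables. Each variable is assigned at most once on a path, and is assigned before it is used. The statements are:

- assignments $x:=t$, where $t$ is an affine expression with rational coefficients;
- samples $x\sim\mathsf{Uniform}[0,1)$;
- branching on linear inequalities with rational coefficients;
- choices $a:=\mathsf{choose}(A\mid V)$, where $A$ is a finite nonempty set of integers and $V$ is a list of variables, called the *view*.

Every path ends in $\mathsf{accept}$ or $\mathsf{reject}$. We omit the $\mathsf{assume}$ statements of [8], which our lower bounds do not need. Dice with finitely many faces are simulated by comparing a sample with thresholds.

A *policy* assigns a Borel function $\mathbb R^V\to A$ to each choice statement. A policy $\sigma$ and the vector $\omega$ of samples determine the run. The *value* of a program is
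$$\mathsf{val}(\mathcal P)=\sup_\sigma\ \Pr_\omega[\text{the run under }\sigma\text{ accepts}].$$

**Example 1.** Sample $x$ and $y$, choose a bit $a$, and accept if $a$ is the truth value of $x+y\ge1$. With view $(x,y)$ the value is $1$; this is the semantics of [8]. With the empty view it is $1/2$; this is the synthesis problem of [8]. With view $(x)$ it is $3/4$. ∎

A *two-choice program* first draws all its samples and computes two views. It then makes one choice from each view, and finally accepts or rejects. In particular, neither view depends on the other choice.

### Approximating the value

**Theorem 1.** *Let $L\subseteq\mathbb N$ be c.e. and let $\varepsilon\in(0,1)$ be rational. There is a polynomial-time algorithm that maps $n$, given in binary, to a two-choice program $\mathcal P_n$ such that:*

1. *if $n\in L$, some policy makes $\mathcal P_n$ accept with probability $1$;*
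2. *if $n\notin L$, then $\mathsf{val}(\mathcal P_n)\le\varepsilon$.*

*The number of samples, the lengths of the views, and the choice sets do not depend on $n$.*

**Theorem 2.** *For every c.e. set $L$ there are rationals $c_0<c_1$ and a polynomial-time map from $n$ to a two-choice program whose value is $c_1$ if $n\in L$ and at most $c_0$ otherwise. Both choice sets are $\{0,1\}$, and apart from dice the program samples three reals.*

A real $\alpha$ is *left-computable* if the set of rationals below it is c.e. Chaitin's halting probability is an example that is not computable.

**Theorem 3.** *A real in $[0,1]$ is the value of a program if and only if it is left-computable. Three choice statements suffice.*

A program has *perfect recall* if every run executes the same choice statements in the same order, and each view contains the preceding view and the result of the preceding choice.

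**Theorem 4.** *Given a program with perfect recall and a rational $\gamma>0$, one can compute its value with additive error at most $\gamma$.*

## 3 Proof Techniques

This section turns a Diophantine equation into a two-choice program. All functions are Borel, and all samples are independent and uniform.

We identify $[0,1)$ with the circle $\mathbb R/\mathbb Z$. Write $\{t\}$ for the fractional part of $t$ and $\|t\|$ for its distance to the nearest integer. For $w,w'\in[0,1)$ and a function $F$ on $[0,1)$, put
$$w\oplus w'=\{w+w'\},\qquad \kappa(w,w')=\lfloor w+w'\rfloor,\qquad \partial F(w,w')=F(w)+F(w')-F(w\oplus w').$$
The carry $\kappa$ equals $\partial\,\mathrm{id}$, where $\mathrm{id}(w)=w$.

### 3.1 Integers as functions on the circle

Let $e(t)=\exp(2\pi i t)$ and $\chi_a(y)=e(ay)$ for $a\in\mathbb Z$. Fix $\tau=1/40$ and $\eta=1/400$. For every real random variable $Z$,
$$\Pr[\|Z\|>\tau]\le\eta\quad\Longrightarrow\quad \mathsf E\,|e(Z)-1|^2\le4\eta+4\pi^2\tau^2<\tfrac1{25}.\tag{1}$$

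Say that $F\colon[0,1)\to\mathbb R$ *encodes* the integer $a$ if $\|e(F)-\chi_a\|_2<1/5$. Distinct characters are at $L^2$-distance $\sqrt2$, so $F$ encodes at most one integer.

**Lemma 1.**

(a) *If $\Pr_{y,y'}[\|\partial F(y,y')\|>\tau]\le\eta$, then $F$ encodes an integer.*

(b) *Let $F_1,\dots,F_k$ encode $a_1,\dots,a_k$, where $k\le5$, and let $\lambda_i\in\{-1,0,1\}$. If $\Pr_y[\|\sum_i\lambda_iF_i(y)\|>\tau]\le\eta$, then $\sum_i\lambda_ia_i=0$.*

*Proof.* (a) Let $f=e(F)$. Then
$$\mathsf E\,e(\partial F)=\langle f*f,f\rangle=\sum_a|\hat f(a)|^2\hat f(a).$$
By (1), the real part exceeds $1-1/50$. Since $\sum_a|\hat f(a)|^2=1$, some $a$ has $\operatorname{Re}\hat f(a)>1-1/50$. For this $a$ we get $\|f-\chi_a\|_2^2=2-2\operatorname{Re}\hat f(a)<1/25$.

(b) Let $g=e(\sum_i\lambda_iF_i)$ and $a=\sum_i\lambda_ia_i$. All factors of $g$ have modulus one, so replacing them one at a time gives $\|g-\chi_a\|_2\le k/5$. By (1), $\|g-\chi_0\|_2<1/5$. Thus $\|\chi_a-\chi_0\|_2<6/5<\sqrt2$, and $a=0$. ∎

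The only measurable homomorphism from the circle to $\mathbb R$ is zero. We need a robust form of this fact.

**Lemma 2.** *Let $E\colon[0,1)\to\mathbb R$ and $B>0$. If $\Pr[|\partial E|>B]\le\eta$, then $\Pr[|E|>13B]\le1/25$.*

*Proof.* For each $t\in[0,\tau/B]$, Lemma 1(a) shows that $tE$ encodes an integer $a(t)$. By dominated convergence, $t\mapsto e(tE)$ is continuous in $L^2$. Hence $a(t)$ is locally constant, and so $a(t)=a(0)=0$. This means that $\mathsf E[1-\cos(2\pi tE)]<1/50$.

Averaging over $t$ gives
$$\mathsf E\Bigl[1-\frac{\sin Z}{Z}\Bigr]\le\frac1{50},\qquad Z=2\pi\tau E/B.$$
The integrand is nonnegative. If $|E|>13B$, then $|Z|>2$ and the integrand is at least $1/2$. ∎

### 3.2 Multiplication by linear equations

A *system* has finitely many unknowns of three kinds:

- integers;
- functions $[0,1)\to\mathbb Z$;
- functions $[0,1)^d\to\{0,1\}$ with $d\le2$, called *bit tables*.

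We call the first two kinds *integer tables*, regarding an integer as a table with the single argument $0$.

The system also has finitely many *clauses*. A clause is either $U=c$, for an unknown integer $U$ and a constant $c\in\mathbb N$, or an equation
$$\sum_{i=1}^k\lambda_iU_i(p_i)=0,\qquad k\le5,\tag{2}$$
in integer tables $U_i$. In (2), the arguments are piecewise-linear functions of two samples $w,w'$, and each $p_i$ is uniform on the domain of $U_i$. The coefficients $\lambda_i\in\{-1,0,1\}$ may depend on one carry and on one entry of a bit table.

A system is *satisfiable* if some tables make all clauses true for all $w,w'$. It is *nearly satisfiable* if some tables make each clause fail with probability at most $1/800$. A clause that involves no samples must then hold exactly.

Every system below has an unknown $u$ with the clause $u=1$. Sums $a+b=c$ are already clauses. For a product $ab=c$, we introduce fresh functions $G,H\colon[0,1)\to\mathbb Z$, a fresh bit table $\beta(w,w')$, and the two clauses
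$$\partial G-\kappa\,a+\beta\,u=0,\qquad\qquad\partial H-\kappa\,c+\beta\,b=0.\tag{3}$$

**Lemma 3.** *Let $a,b,c\in\mathbb Z$ and $u=1$. If $c=ab$, some $G,H,\beta$ satisfy (3) everywhere. Conversely, if some $G,H,\beta$ violate each clause of (3) with probability at most $1/800$, then $c=ab$.*

*Proof.* Suppose $c=ab$, and set
$$G(w)=\lfloor aw\rfloor,\qquad H=bG,\qquad\beta(w,w')=\kappa(\{aw\},\{aw'\}).\tag{4}$$
Since $a$ is an integer, $\{a(w\oplus w')\}=\{aw\}\oplus\{aw'\}$. Applying $\partial$ to $G(w)=aw-\{aw\}$ therefore gives $\partial G=a\kappa-\beta$. Multiplying by $b$ gives the second clause.

Conversely, let $D=H-bG$. Whenever both clauses hold, $\beta$ cancels and $\partial D=(c-ab)\kappa$. So the function
$$E(w)=D(w)-(c-ab)\,w$$
satisfies $\partial E=0$ with probability at least $1-\eta$. Lemma 2 applies for every $B>0$, and hence $\Pr[E=0]\ge24/25$. But $D$ is integer-valued. If $c\ne ab$, then $E$ vanishes at only countably many points, a contradiction. ∎

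A polynomial equation over $\mathbb Z$ can be rewritten, with additional unknowns, as a conjunction of constants, sums, and products. Lemma 3 turns it into a system. This system is satisfiable if the equation has an integer solution, and is not even nearly satisfiable otherwise.

### 3.3 From systems to tests

We now remove the unbounded integers. Let $\Lambda=\{0,\frac1{256},\dots,\frac{255}{256}\}$, and let $[t]=\lfloor256\{t\}\rfloor/256\in\Lambda$.

A *test* has access to finitely many tables $[0,1)^2\to\Lambda$. Without making choices, it samples and computes a *label* from a finite set and six *queries*. A query consists of the name of a table and a point. The label specifies which six-tuples of answers are accepted. Shorter lists of queries are padded by repetition.

Given a system, we use one table $\hat U$ for each integer table $U$, with the intended meaning
$$\hat U(p,y)=[\,U(p)\,y\,].\tag{5}$$
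Bit tables are kept, a nonzero answer being read as $1$. The test performs one of the following checks, selected uniformly.

- For each integer table $U$: sample $p$ from its domain and $y,y'$ from $[0,1)$. Accept if $\|\hat U(p,y)+\hat U(p,y')-\hat U(p,y\oplus y')\|\le\tau$.
- For each clause (2): sample $w,w',y$ and query the bit on which the coefficients depend. Accept if $\|\sum_i\lambda_i\hat U_i(p_i,y)\|\le\tau$.
- For each clause $U=c$: sample $y$. Accept if $\|\hat U(0,y)-[cy]\|\le\tau$.

The label records the selected check, the carry, and, in the last case, $[cy]$. A program computes $\{cy\}$ with $O(\log(c+2))$ doublings and additions modulo $1$.

**Lemma 4.** *Let $M$ be the number of checks, and let $\delta=10^{-7}/M$. If the system is satisfiable, some tables make the test always accept. If it is not nearly satisfiable, all tables are rejected with probability at least $\delta$.*

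*Proof.* For the first claim, use (5). Before rounding, each tested expression is an integer. Rounding changes it by at most $5/256<\tau$.

For the second claim, suppose some tables are rejected with probability below $\delta$. Then each check rejects with probability below $10^{-7}$.

Call $p$ *good* for $U$ if the additivity check, conditioned on $p$, rejects with probability at most $\eta$. By Markov's inequality, a uniform $p$ fails to be good with probability at most $4\cdot10^{-5}$. For good $p$, let $U(p)$ be the integer encoded by $\hat U(p,\cdot)$, which exists by Lemma 1(a). Otherwise let $U(p)=0$. This function is Borel, because the Fourier coefficients of $e(\hat U(p,\cdot))$ are Borel in $p$.

Consider a clause (2). Suppose that $w,w'$ make every $p_i$ good, and that the check of the clause, conditioned on $w,w'$, rejects with probability at most $\eta$. Then the clause holds at $w,w'$ by Lemma 1(b). These conditions fail with probability at most $6\cdot4\cdot10^{-5}<1/800$.

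A clause $U=c$ holds by the same argument, since $y\mapsto[cy]$ encodes $c$. So the system is nearly satisfiable. ∎

### 3.4 From tests to two choices

Given a test and $r\ge1$, define a two-choice program as follows. It runs the sampling part of the test $r$ times independently. For each run it also rolls a die to select one of the six queries.

- The first view contains the samples, labels, and queries of all runs, but not the $r$ selection dice. The first choice gives six answers for each run.
- The second view contains only the $r$ selected queries. The second choice gives one answer for each run.

The program accepts if two conditions hold in every run. The six answers must be accepted by the test. Also, at every position whose query equals the selected one, the answer must agree with the second choice.

**Lemma 5.** *If some tables make the test always accept, then some policy makes this program always accept. If all tables are rejected with probability at least $\delta$, then the value is at most $1-\delta/6$ for $r=1$, and at most*
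$$\Bigl(1-\frac{(\delta/6)^3}{6000}\Bigr)^{r/56}$$
*for every $r$.*

*Proof.* For the first claim, both choices answer according to the tables.

Let $r=1$. A rule for the second choice is a collection of tables, and the test rejects them with probability at least $\delta$. When this happens, the first choice either is rejected or differs from these tables at some position. That position is selected with probability $1/6$, independently of the first view.

The bound for general $r$ is derived from the parallel repetition theorem in Appendix A.1. ∎

## 4 A Fully Worked-Out Example

### The equation

Consider
$$(2x+1)(3x+1)=0.$$
It has no integer solution, but it is solvable modulo every $N\ge1$. Indeed, write $N=2^jN'$ with $N'$ odd. Solve $3x+1\equiv0\pmod{2^j}$ and $2x+1\equiv0\pmod{N'}$, and apply the Chinese remainder theorem.

### Modeling with a program

We use the clauses
$$u=1,\qquad x+x=t,\qquad t+u=a,\qquad a+x=b,\qquad c=0,$$
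together with (3). This system is not nearly satisfiable. By Lemmas 4 and 5, for any $\varepsilon>0$ a suitable $r$ gives a two-choice program of value at most $\varepsilon$.

### Replacing the reals by a grid

Approximate counting over the reals commonly starts with a discretization [9, 8]. So suppose that the real samples $p,w,w',y,y'$ are drawn from $\{0,1/N,\dots,(N-1)/N\}$, and the dice are left unchanged.

Choose an integer $x$ that solves the equation modulo $N$. Let $t=2x$, $a=2x+1$, $b=3x+1$, and $c=0$, and define the tables by (4) and (5). Every clause holds except the second one in (3), whose left-hand side is $ab\,\kappa$. The table below shows three cases for $N=12$, $x=1$, $a=3$, and $b=4$.

| $w$ | $w'$ | $\kappa$ | $\beta$ | $\partial G$ | $\partial H-\kappa c+\beta b$ |
|---|---|---|---|---|---|
| $3/12$ | $3/12$ | 0 | 1 | $-1$ | 0 |
| $5/12$ | $8/12$ | 1 | 0 | 3 | 12 |
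| $7/12$ | $7/12$ | 1 | 1 | 2 | 12 |

The test multiplies the last column by $y$ and reduces it modulo $1$. For a real $y$, this exposes the error with high probability. On the grid, $ab\,\kappa\,y$ is always an integer, so the test always accepts.

Thus the discretized program has value $1$ for *every* $N$, while the original has value at most $\varepsilon$. For 32-bit samples, for instance, $x=(2^{32}-1)/3$ gives a perfect policy.

## 5 Value Estimation for Probabilistic Programs

### 5.1 Approximation from below

It is sound to discretize the views, provided the samples remain continuous. An *$m$-cell* is a half-open dyadic cube of side $2^{-m}$. We use the following standard consequence of martingale convergence.

> $(\ast)$ Let $\mu$ be a finite Borel measure on $\mathbb R^d$, and let $f$ be a Borel function with finite range. Then there are functions $f_m$, constant on $m$-cells and with values in the range of $f$, such that $\mu(f\ne f_m)\to0$.

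Let $\mathsf{val}_m(\mathcal P)$ be the optimum over policies that are constant on $m$-cells.

**Proposition 1.** *The numbers $\mathsf{val}_m(\mathcal P)$ are rational, are computable from $\mathcal P$ and $m$, and increase to $\mathsf{val}(\mathcal P)$.*

*Proof.* All variables have computable bounds, so only finitely many policies need to be considered for each $m$. For each of them, the accepting samples form a finite union of rational polytopes, up to a null set. Its volume is rational and computable.

For convergence, consider the finitely many policies that ignore their views. For each choice statement, let $\mu$ be the sum, over these policies, of the distribution of its view on the runs that reach it. Given any policy, approximate each of its rules by $(\ast)$ with respect to the corresponding $\mu$.

If the runs under the original and the approximating policy differ, then at the first differing choice the view lies in the set where the two rules disagree. Up to that point, the run coincides with the run of a policy that ignores its views. So the probability of a difference is at most the sum of the measures $\mu(f\ne f_m)$, which tends to $0$. ∎

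### 5.2 From the halting problem to value estimation

We use the theorem of Davis, Putnam, Robinson, and Matiyasevich [18]: for every c.e. set $R\subseteq\mathbb Z^k$ there is an integer polynomial $P$ such that $v\in R$ if and only if $P(v,z)=0$ for some integer vector $z$.

*Proof of Theorem 1.* Take such a polynomial for $L$. Convert $P(v,z)=0$ into a system as in Subsection 3.2, and add the clause $v=n$. This system is satisfiable if $n\in L$, and is not nearly satisfiable otherwise.

The number of checks does not depend on $n$, so neither does $\delta$ in Lemma 4. Fix $r$ so that the bound in Lemma 5 is at most $\varepsilon$, and let $\mathcal P_n$ be the resulting program. Only the code that computes $[ny]$ depends on $n$, and it has $O(\log(n+2))$ statements. ∎

**Corollary 1.** *For two-choice programs, the following hold.*

1. *For every rational $\varepsilon\in(0,1)$, distinguishing value $1$ from value at most $\varepsilon$ is RE-complete.*
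2. *No algorithm approximates the value within a constant factor, or with a constant additive error below $1/2$, even with an oracle for a decidable theory.*
3. *No computable function $m(\mathcal P)$ guarantees $\mathsf{val}_{m(\mathcal P)}(\mathcal P)\ge\mathsf{val}(\mathcal P)-1/2$.*

*Proof.* By Proposition 1, the condition $\mathsf{val}(\mathcal P)>\varepsilon$ is semidecidable. The other claims follow from Theorem 1, with $L$ the halting problem and $\varepsilon$ small enough. ∎

### 5.3 Binary choices

*Proof of Theorem 2.* Let $\mathcal G$ be the program from the proof of Theorem 1, but with $r=1$. Its value is $1$ if $n\in L$ and at most $1-\delta/6$ otherwise. Apart from dice, it needs three samples.

Denote its views by $X$ and $Y$, tagged so that they can be told apart, and its choice sets by $A$ and $B$. Let $Q(a,b)\in\{0,1\}$ indicate acceptance when the choices are $a$ and $b$; this is a function of the samples. Put $C=|A||B|$.

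Let $h,h'$ be Boolean functions on pairs consisting of a view $z$ and an answer to it. Define
$$\mathrm{pen}(z)=\sum_{a\ne a'}h(z,a)h'(z,a')+\sum_a|h(z,a)-h'(z,a)|,$$
$$\Phi=\sum_{a,b}Q(a,b)\,h(X,a)\,h'(Y,b)-C\,\mathrm{pen}(X)-C\,\mathrm{pen}(Y).$$
We claim that $\sup_{h,h'}\mathsf E\,\Phi=\mathsf{val}(\mathcal G)$.

If $h=h'$ is the indicator of the graph of a policy, then $\Phi$ is the indicator of acceptance. Conversely, $\mathrm{pen}(z)=0$ means that $h(z,\cdot)$ and $h'(z,\cdot)$ coincide and mark at most one answer. Define a policy that gives the marked answer in this case, and a default answer if there is none or if $\mathrm{pen}(z)>0$. If both penalties vanish, $\Phi$ is at most the acceptance indicator of this policy. Otherwise $\Phi\le C-C=0$. The claim follows.

Now $\Phi$ is a sum of $J=C+|A|^2+|B|^2$ terms. Each term is an integer in $[-C,C]$ that involves one value of $h$ and one value of $h'$. The new program draws the samples of $\mathcal G$ and selects a term uniformly. It shows the argument of $h$ to the first choice and the argument of $h'$ to the second. Using a die, it accepts with probability $(C+\text{term})/(2C)$. Its value is $\frac12+\mathsf{val}(\mathcal G)/(2CJ)$. ∎

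### 5.4 Which numbers are values

*Proof of Theorem 3.* Values are left-computable by Proposition 1. The value $0$ is trivial, so let $\alpha\in(0,1]$ be left-computable. Fix a rational $\varepsilon\in(0,\alpha)$ and put $\alpha'=(\alpha-\varepsilon)/(1-\varepsilon)$. The set
$$R=\{(p,q)\in\mathbb Z^2: q\ge1,\ (p+27)/q<\alpha'\}$$
is c.e.

For a parameter $s\in[0,1)$, take the system for a Diophantine definition of $(p,q)\in R$. Add a function $G$, bit tables $\beta$ and $\beta'$, and the clauses
$$\partial G-\kappa\,q+\beta\,u=0,\qquad G(w\oplus s)-G(w)+\kappa(w,s)\,q-p-\beta'(w)\,u=0.\tag{6}$$

*If $s<\alpha'$, this system is satisfiable.* Take the least $q$ for which $p=\lfloor qs\rfloor$ gives $(p,q)\in R$; all large $q$ qualify. Define $G$ and $\beta$ as in (4), with $a=q$. Then
$$G(w\oplus s)-G(w)+\kappa(w,s)q=\lfloor qw+qs\rfloor-\lfloor qw\rfloor\in\{p,p+1\},$$
which defines $\beta'$. Use the first Diophantine witness for $(p,q)$ in a fixed enumeration. All tables are then jointly Borel in $s$ and their arguments.

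*If the system is nearly satisfiable, then $s<\alpha'$.* By Lemma 3, $(p,q)\in R$. Let $E(w)=G(w)-qw$. The first clause of (6) says that $\partial E=-\beta$, so Lemma 2 gives $\Pr[|E|>13]\le1/25$. Hence some $w$ satisfies the second clause together with $|E(w)|\le13$ and $|E(w\oplus s)|\le13$. For this $w$,
$$qs=p+\beta'(w)+E(w)-E(w\oplus s)\le p+27.$$
Thus $s\le(p+27)/q<\alpha'$.

Lemmas 4 and 5 apply to each fixed real $s$, with the same $\delta$. We obtain a two-choice program with input $s$, which we add to both views. Its value is $1$ for $s<\alpha'$ and at most $\varepsilon$ for $s\ge\alpha'$.

The final program samples $s$ and makes a binary choice with view $(s)$. One option accepts with probability $\varepsilon$, and the other runs the two-choice program. Conditioning on $s$ bounds the value by $\alpha'+\varepsilon(1-\alpha')=\alpha$. The bound is attained by taking the second option exactly when $s<\alpha'$ and using the tables above. ∎

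### 5.5 Perfect recall

*Proof of Theorem 4.* Let $v$ be a sequence of results for an initial segment of the choices. If $v$ is complete, let $W_v(\omega)$ indicate acceptance. Otherwise, let $q_v(\omega)$ be the next view, and define
$$W_v=\max_a\ \mathsf E[\,W_{va}\mid q_v\,].\tag{7}$$
Each $q_v$ is a rational piecewise-affine map.

Fix a policy, and let $C_v$ be the event that its choices begin with $v$. By perfect recall, $q_v$ determines all earlier views. So each $C_{va}$ is measurable with respect to $q_v$, and
$$\sum_a\mathsf E[\mathbf 1_{C_{va}}W_{va}]=\sum_a\mathsf E\bigl[\mathbf 1_{C_{va}}\,\mathsf E[W_{va}\mid q_v]\bigr]\le\mathsf E[\mathbf 1_{C_v}W_v].$$
By induction, the policy accepts with probability at most $\mathsf E\,W_\emptyset$. Equality holds if every choice attains the maximum in (7). This rule is a policy, because the view contains $v$. Hence $\mathsf{val}(\mathcal P)=\mathsf E\,W_\emptyset$.

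Appendix A.2 shows that (7) can be evaluated to any precision in $L^1$. ∎

The programs of Theorem 1 lie close to this class. Their first view contains every sample except the selection dice, and a view that also contained the dice would determine the second view.

## 6 Concluding Remarks

For loop-free programs over linear real arithmetic, the information available to the choices determines whether approximation is possible at all. With full information, value estimation reduces to SMT [8]. With perfect recall it is computable. With two incomparable views it is as hard as the halting problem. A synthesis tool can always produce better and better policies, by Proposition 1, but in general it cannot tell when to stop.

### Further directions

**Noise.** In our programs the two views share exact real numbers. The theorems do not cover floating-point samples, or views perturbed by independent noise. The cost of approximation as a function of the noise level remains to be determined.

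**Dimension.** For $r=1$, our second view is a table name and a point of the unit square. We do not know whether the value is computable when each view consists of a finite label and a single real.

**Gaps.** The gap in Theorem 2 is tiny. What is the best approximation ratio that any algorithm can guarantee for two binary choices?

## A Appendix: Technical proofs

### A.1 Parallel repetition with real questions

We complete the proof of Lemma 5, using the following result [13, Theorem 4]. Consider a finite two-prover game with answer sets $A,B$ and value $v$, in which acceptance is a predicate of the questions and answers. Its $r$-fold parallel repetition has value at most
$$\bigl(1-(1-v)^3/6000\bigr)^{r/\log_2(|A||B|)}.$$
In our case $|A||B|=256^7=2^{56}$.

Define a finite game $\mathcal G_m$ from the program with $r=1$. Each view is replaced by its $m$-cell. Labels and table names are integers, so they are preserved. The game accepts if the six answers are accepted by the test and agree with the second answer at every position that has the same table and the same *cell* as the selected query. This is a predicate of the two questions and the two answers.

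A strategy of the second prover defines tables that are constant on cells. The argument for $r=1$ in Lemma 5 therefore applies without change, and $\mathcal G_m$ has value at most $1-\delta/6$. So the $r$-fold repetition of $\mathcal G_m$ obeys the bound stated in Lemma 5, for every $m$.

Now fix $r$ and a policy for the program. By $(\ast)$, there are policies constant on $m$-cells that make the same choices with probability tending to $1$ as $m\to\infty$. A cell of a product space is a product of cells, so these policies are strategies for the repetition of $\mathcal G_m$.

The acceptance conditions of the program and of the repeated game differ only if, in some run, two distinct query points share an $m$-cell. These events decrease to the empty set as $m\to\infty$, so their probability tends to $0$. The original policy therefore obeys the same bound. ∎

### A.2 Computing conditional expectations

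We complete the proof of Theorem 4. A *step function* is a rational linear combination of indicators of rational polytopes in the cube of samples.

For complete $v$, the function $W_v$ is a step function up to a null set. Conditional expectation is an $L^1$-contraction, and the error in a maximum is at most the sum of the errors in its arguments. So it suffices to solve the following task. Given a step function $g$ and a rational piecewise-affine map $q$, approximate $\mathsf E[g\mid q]$ in $L^1$ by step functions, to any prescribed precision.

Up to a null set, cut the cube into full-dimensional rational polytopes $P$ on which $q$ is affine and $g$ has a constant value $g_P$. Let $H_P$ be the affine hull of $q(P)$. Fix rational affine coordinates on each of these hulls.

The image under $q$ of Lebesgue measure on $P$ has a density $\rho_P$ on $H_P$; if $H_P$ is a point, take $\rho_P=\mathrm{vol}(P)$. This density is piecewise polynomial and can be computed. To do so, change coordinates rationally so that $q$ becomes a coordinate projection, and integrate out the remaining coordinates one at a time. Each integration preserves the class of functions that are polynomial on finitely many rational polytopes.

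For almost every $\omega\in P$, the point $q(\omega)$ lies only in those hulls $H_{P'}$ that contain $H_P$. So $q(\omega)$ almost surely determines $H_P$. It follows that, almost everywhere on $P$,
$$\mathsf E[g\mid q](\omega)=\frac{\sum_{P':\,H_{P'}=H_P}g_{P'}\,\rho_{P'}(q(\omega))}{\sum_{P':\,H_{P'}=H_P}\rho_{P'}(q(\omega))}.$$

Set this function to $0$ on the exceptional null sets. It is then explicitly given, bounded, and semialgebraic, and hence continuous almost everywhere. Its supremum and infimum on each dyadic cube can be computed to any precision, by the decidability of the ordered field of reals. Refining the dyadic grid until the upper and lower sums are close enough gives the required step function. ∎
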